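# A SHARP SPEED LIMIT FOR PROSPECTIVE CODING IN LINEAR CIRCUITS WITH UNCERTAIN DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recurrent amplification by a factor $\kappa$ normally slows a network down by the same factor. Under the neuronal least-action principle, prospective firing removes this slowing. We determine how much of the speed-up can survive when transmission delays are only known to lie in an interval $[\delta-J,\delta]$. We allow any causal, linear, time-invariant circuit whose stable filters do not depend on the plastic weights. For the worst admissible delays, its relaxation time is at least $J/(2\theta)$, where $\theta$ is the relative distance of the weights from criticality. For symmetric networks with reciprocal delays and a fixed bound $b\ge1$ on the total unsigned weight per neuron, the optimal worst-case relaxation time is $(\frac12+o(1))\,bJ\kappa$ as $\kappa\to\infty$. Neurons that share a clock achieve $\delta\sqrt{\kappa/2}$. We also find, up to absolute constants, the optimal latency at finite accuracy, for high gains and for permitted transients up to a size exponential in $\sqrt\kappa$. The bounds arise because a circuit cannot be sensitive to a synaptic weight without being sensitive to the delay of that synapse.

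## Introduction

Physical systems become slow near a critical point, and networks of leaky neurons are no exception. A neuron with membrane time constant $\tau$ that excites itself with weight $q<1$ amplifies its input by $\kappa=1/(1-q)$, and takes a time $\kappa\tau$ to do so. The neuronal least-action (NLA) principle of Senn *et al.* (2024) offers a way out. Its neurons fire prospectively, which cancels the membrane filter. For the self-exciting neuron, the factor $\kappa$ then disappears from the response time (Sect. E of the supplement to their preprint). The authors suggest that analog circuits could thereby obtain at once what a clocked computer finds by iteration. They also note that propagation delays may fall outside their formalism.

Delays must cost some time, but it is not evident how much. A better look-ahead might compensate for them, and adaptation currents, dendrites and interneurons provide much room for design. Here we optimize over all such mechanisms at once, as long as they are linear, time-invariant and not retuned when the weights change. We find that the uncertain part of the delay restores the full factor $\kappa$ in the worst case, and we obtain the exact asymptotic prefactor.

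The closest work on prospective coding studies particular neuron models. Haider *et al.* (2021) introduced the related Latent Equilibrium framework. Zucchet *et al.* (2025) proved a tight tracking bound for leaky neurons, showed that prospective neurons escape it, and analysed adaptive implementations and mismatched time constants. Fayyazi *et al.* (2024) showed in simulations that communication delays disrupt Latent Equilibrium, and compensated for known delays by prediction. In balanced networks, delays are known to limit the useful feedback strength (Kadmon *et al.,* 2020), and a timing offset between excitation and inhibition creates long time constants (Lim & Goldman, 2013). These analyses do not bound what other neuron models could achieve.

Design-independent bounds exist in two neighbouring fields. In optimization with a fixed delay $\delta$, the limit is of order $\delta\sqrt\kappa$ (Arjevani *et al.,* 2020), which serves as the benchmark for delayed momentum methods (Gürbüzbalaban *et al.,* 2026). In control theory, complex analysis limits the gain and delay margins of a feedback loop (Tannenbaum, 1980; Middleton & Miller, 2007; Ringh *et al.,* 2019), and time-varying controllers can exceed those margins (Khargonekar *et al.,* 1985; Miller & Davison, 2005). In the delay-margin problem, a single signal crosses the uncertain delay. Our circuits may send arbitrarily many signals through each uncertain synapse, and we use a different argument to cover them.

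We first define the circuits and state a speed limit for each individual network. We then determine the optimal relaxation time for symmetric networks, and the optimal latency when a finite error is tolerated. All proofs are given in the Methods.

## Results

### Prospective circuits with uncertain delays

We consider $n$ neurons with weight matrix $W=\sum_{\nu=1}^S w_\nu E_\nu$. The $E_\nu$ are fixed real matrices with disjoint supports. Each describes a bundle of synapses, possibly a single one, with plastic weight $w_\nu$ and constant but unknown delay $d_\nu\in[\delta-J,\delta]$. Throughout, $0<J<\delta$. A rate vector $r$ evokes the current

$$(\mathcal S r)(t)=\sum_\nu w_\nu E_\nu\, r(t-d_\nu). \tag{1}$$

The task is to turn an input $x$ into the equilibrium $u^*=(\mathbf 1-W)^{-1}x$, where $\mathbf 1$ is the identity matrix. With a linear transfer function and no error feedback, NLA neurons obey $u=\mathcal Su+x$, where $x$ is the low-pass filtered external drive. Without delays, this gives $u=u^*$ at all times.

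A *clock-free circuit* is a far more general device. It sends any number of rate vectors $r=(r^1,\dots,r^m)$ through the synapses, and processes the resulting currents $I=(I^1,\dots,I^m)$ according to

$$I^\mu=\mathcal Sr^\mu,\qquad r=A*I+B*x,\qquad u=C*I+D*x. \tag{2}$$

The kernels $A,B,C,D$ are matrices of real measures on $[0,\infty)$ whose total variations have a finite exponential moment. They may contain delta functions, and so include perfect cancellation of the membrane filter. They may differ between neurons, and may even connect distant neurons without delay. The essential restriction is that they depend on neither $w_\nu$ nor $d_\nu$. A plastic weight thus acts only through the signals that its synapse transmits.

A *clocked circuit* is defined in the same way, with causal linear time-varying operators in place of the convolutions.

All circuits are at rest until a constant input $x$ is switched on at $t=0$. A circuit *relaxes at rate* $\alpha>0$ on a family of weights if, for some $M$,

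$$\|u(t)-u^*\|\le Me^{-\alpha t}\|x\|\qquad(t\ge0) \tag{3}$$

for all weights in the family, all admissible delays and all $x$. Norms are Euclidean for vectors and spectral for matrices. We call $1/\alpha$ the relaxation time.

### The distance to criticality limits the speed of each network

In the Laplace domain, a synapse contributes the factor $w_\nu e^{-sd_\nu}$. For a signal varying as $e^{st}$, a change in delay therefore looks like a change in weight. A plastic circuit has to respond to the second, so it cannot ignore the first. This suggests measuring the *criticality margin*

$$\theta(W)=\inf\Big\{\max_\nu|\eta_\nu|\;:\;\eta\in\mathbb R^S,\ \det\Big(\mathbf 1-\sum_\nu w_\nu e^{-\eta_\nu}E_\nu\Big)=0\Big\}. \tag{4}$$

It is a logarithmic version of the componentwise distance to singularity (Rump, 1997).

**Theorem 1 (speed limit)** *If a clock-free circuit relaxes at rate $\alpha$ on an open set of weights $U\subset\mathbb R^S$, then at every point of $U$*

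$$\frac1\alpha\ \ge\ \frac{J}{2\,\theta(W)}. \tag{5}$$

The set $U$ may be arbitrarily small, and $W$ need not be symmetric. The bound also applies to a pathway that computes the NLA errors $\bar e=W^{\mathrm T}\bar e+\beta\bar e^*$ from the target errors $\bar e^*$, because $\theta(W^{\mathrm T})=\theta(W)$.

**Excitatory networks.** Let $W\ge0$ have spectral radius $q\in(0,1)$. Dividing all weights by $q$ makes $\mathbf 1-W$ singular, so $\theta\le\ln(1/q)$. Near $W$, NLA neurons attain every rate below $\ln(1/q)/\delta$ (Methods). Hence no clock-free circuit improves on them by more than a factor $2\delta/J$. When little is known about the delays except their upper bound, this factor is close to 2.

**Balanced amplification.** The matrix $W=w\left(\begin{smallmatrix}1&-1\\1&-1\end{smallmatrix}\right)$ amplifies without slow eigenmodes (Murphy & Miller, 2009). Treat its entries as four bundles, and scale the diagonal by $e^{\eta}$ and the off-diagonal by $e^{-\eta}$. The determinant in Eq. 4 becomes $1-2w^2\sinh2\eta$, so $\theta\le1/(4w^2)$. The worst-case relaxation time is therefore at least $2Jw^2$, although both eigenvalues of $W$ vanish.

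### The optimal relaxation time with and without a clock

For $\frac12\le q<1$ and $b\ge q$, let $\mathcal W(q,b)$ be the class of networks, of any size, with

$$W=W^{\mathrm T},\qquad\|W\|\le q,\qquad\max_i\sum_j|W_{ij}|\le b, \tag{6}$$

and with reciprocal delays $d_{ij}=d_{ji}\in[\delta-J,\delta]$. The largest gain is $\kappa=1/(1-q)$. When $b\gg1$, large positive and negative inputs can nearly cancel. For every $b>1$, NLA neurons are unstable on some member of this class, however short the delays (Methods). This is an instance of the known fragility of delay-difference equations (Hale & Verduyn Lunel, 2002).

Let $\tau^*$ be the infimum of the times $1/\alpha$ such that, for every $n$, some clock-free circuit relaxes at rate $\alpha$ on all $n$-neuron members of $\mathcal W(q,b)$.

**Theorem 2 (optimal relaxation)** *Let $\frac12\le q<1$, $b\ge q$ and $0<J<\delta$.*

*(i) The optimal clock-free relaxation time satisfies*

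$$\tfrac12\max\{\delta\sqrt\kappa,\ bJ\kappa\}\ \le\ \tau^*\ \le\ 3\,\delta\sqrt\kappa+12\,bJ\kappa. \tag{7}$$

*(ii) For fixed $b\ge1$, $\delta$ and $J$,*

$$\tau^*=\big(\tfrac12+o(1)\big)\,bJ\kappa\qquad(\kappa\to\infty). \tag{8}$$

*(iii) For clocked circuits the corresponding infimum is $\delta/\operatorname{arcosh}(1/q)$, which is at most $\delta\sqrt{\kappa/2}$.*

*All upper bounds are achieved by identical neurons that each emit one signal, use only their own inputs, and are tuned only to $q,b,\delta,J$.*

Part (iii) is the classical momentum rate (Polyak, 1964) and is included for comparison. Parts (i) and (ii) show that this acceleration survives without a clock only if $bJ/\delta=O(\kappa^{-1/2})$. They also show that extra channels and instantaneous fixed wiring give no advantage to leading order in $\kappa$. A neuron with a third-order filter is already asymptotically optimal.

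For example, take $\delta=2$ ms, $J=1$ ms, $q=0.95$ and $b=10$. Every clock-free design has a worst-case relaxation time of at least 100 ms. Neurons that update together every 2 ms achieve 6.2 ms.

### Finite accuracy trades latency against overshoot

The results so far concern exact equilibria and exponential tails. A slow tail might be too small to matter, and an approximate circuit might have no tail at all. We therefore say that a circuit has *latency* $T$ at accuracy $\epsilon$ and overshoot $G$ if

$$\|u(t)-u^*\|\le\epsilon\|u^*\|\quad(t\ge T),\qquad\|u(t)\|\le G\kappa\|x\|\quad(t\ge0). \tag{9}$$

Let $T^*$ be the infimum of the latencies that clock-free circuits can guarantee on $\mathcal W(q,b)$, for every $n$, all admissible delays and all $x$.

**Theorem 3 (optimal latency)** *Under the assumptions of Theorem 2, let $0<\epsilon\le\frac1{16}$ and $G\ge16$ satisfy $20\ln(G/\epsilon)\le\sqrt\kappa\,\ln(1/\epsilon)$. Then, up to absolute constant factors,*

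$$T^*\ \asymp\ \delta\sqrt\kappa\,\ln(1/\epsilon)\ +\ bJ\kappa\,\frac{\ln^2(1/\epsilon)}{\ln(G/\epsilon)}. \tag{10}$$

*For clocked circuits the same holds with the second term omitted.*

Within this range and at fixed accuracy, beating $bJ\kappa$ by a large factor requires a transient exponential in that factor. The lower bound uses accuracy only at the single readout time $T$, and assumes nothing about later times.

## Discussion

Prospective coding can cancel a known filter exactly. We have shown that, in linear clock-free circuits, an uncertain delay leaves a residual time constant which recurrence multiplies by the gain. For symmetric networks at high gain, the best achievable value of this residual is $bJ/2$. The product of unsigned weight and timing offset is familiar from derivative feedback (Lim & Goldman, 2013). Our results show that no circuit of the form of Eq. 2 can eliminate it.

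A shared clock does eliminate it, because holding each signal for one cycle makes all admissible delays equivalent. In this setting, clocked computation is faster than time-invariant analog computation by an unbounded factor. This gives a reason to synchronize neuromorphic implementations of high-gain networks. Whether cortical rhythms serve the same purpose is a question that our theorems do not settle.

The scope of the results has three limits. First, the bounds are worst-case over delays, and independent random delays may partly average out. Second, the circuits are linear. The lower bounds apply to the linearization of a nonlinear model whenever it has the form of Eq. 2, but we make no claim about large signals or spike timing. Third, the filters may not depend on the weights or on the actual delays. This excludes circuits that calibrate their delays, and wave-scattering schemes whose junctions are built from the local weights (Pehle & Slotine, 2026). We have not optimized the constants in Eqs 7 and 10.

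## Methods

### Preliminaries

Hats denote Laplace transforms. Since all delays are at least $\delta-J>0$, Eq. 2 has the unique solution

$$u=Dx+\sum_{j\ge0}C\mathcal S(A\mathcal S)^jBx, \tag{11}$$

where products denote composition and only finitely many terms contribute on each bounded time interval.

We use two extremal properties of the Chebyshev polynomials $\mathsf T_k$ (Rivlin, 1990). If a real polynomial of degree at most $k$ is bounded by 1 on $[-1,1]$, then its coefficient of degree $k$ has modulus at most $2^k$. Moreover, its modulus at a real point $\xi$ with $|\xi|>1$ is at most $(|\xi|+\sqrt{\xi^2-1})^k$.

For complex $\vartheta$ and $\xi\in[-1,1]$,

$$|\cosh\vartheta-\xi|\ \ge\ \cosh(\operatorname{Re}\vartheta)-1\ \ge\ \tfrac12(\operatorname{Re}\vartheta)^2. \tag{12}$$

Indeed, $z=\cosh\vartheta$ satisfies $2\cosh(\operatorname{Re}\vartheta)=|z-1|+|z+1|\le2|z-\xi|+2$.

Finally, put $g=\operatorname{arcosh}(1/q)$. From $1+g^2/2\le\cosh g\le e^{g^2/2}$ and $q\ge\frac12$ we obtain

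$$2/\kappa\le g^2\le4/\kappa. \tag{13}$$

### Proving Theorem 1 (speed limit)

The proof adapts the idea behind the moment conditions of tomography (Natterer, 1986). The $k$-th Taylor coefficient of the transfer function is a polynomial in the delay, and its leading coefficient is fixed by the static task.

**The static response.** For $\omega\in\mathbb C^S$, let $Z$ be block diagonal with $m$ blocks $\sum_\nu\omega_\nu E_\nu$, and set

$$F(s,\omega)=\hat D(s)+\hat C(s)Z\big(\mathbf 1-\hat A(s)Z\big)^{-1}\hat B(s).$$

Define the transfer matrix $H$ by $H(s)x=s\hat u(s)$. For large $\operatorname{Re}s$, Eq. 11 gives $H(s)=F(s,(w_\nu e^{-sd_\nu})_\nu)$. The right-hand side is meromorphic on a right half-plane containing 0. By Eq. 3, the left-hand side is analytic for $\operatorname{Re}s>-\alpha$, with

$$\|H(s)-(\mathbf 1-W)^{-1}\|\le\frac{M|s|}{\operatorname{Re}s+\alpha}. \tag{14}$$

The two sides therefore agree near 0 as meromorphic functions.

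Call $w$ *generic* if $\det(\mathbf 1-\hat A(0)Z)\ne0$ at $\omega=w$. This determinant is a polynomial in $\omega$ that equals 1 at the origin. Generic weights thus form a dense open subset of $U$. On that subset, Eq. 14 gives $F(0,w)=(\mathbf 1-W)^{-1}$. Hence, as rational functions of $\omega$,

$$F(0,\omega)=\Big(\mathbf 1-\sum_\nu\omega_\nu E_\nu\Big)^{-1}. \tag{15}$$

**Varying the delays.** Fix a generic $w\in U$ and a real vector $\eta$ with $|\eta_\nu|\le J/2$. Put $\bar d=\delta-J/2$. The function

$$\Phi(s,z)=F\big(s,(w_\nu e^{-s\bar d-z\eta_\nu})_\nu\big)=\sum_{j,l\ge0}\Phi_{jl}\,s^jz^l$$

is analytic near $(0,0)$. For $\xi\in[-1,1]$, the delays $d_\nu=\bar d+\xi\eta_\nu$ are admissible. Their transfer matrix is $H_\xi(s)=\Phi(s,\xi s)$ near $s=0$.

The map $s=2\alpha v/(1-v)$ sends the unit disc onto $\operatorname{Re}s>-\alpha$. Expand

$$H_\xi\Big(\frac{2\alpha v}{1-v}\Big)=\sum_{k\ge0}p_k(\xi)\,v^k.$$

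Only the terms $\Phi_{jl}\,\xi^ls^{j+l}$ with $j+l\le k$ contribute to $p_k$. Thus $p_k$ is a matrix polynomial of degree at most $k$, and its coefficient of $\xi^k$ is $(2\alpha)^k\Phi_{0k}$.

Fix $\rho\in(0,1)$. By Eq. 14 and Cauchy's estimate on $|v|=\rho$, the entries of $p_k(\xi)$ are bounded by $M_\rho\rho^{-k}$, uniformly in $\xi\in[-1,1]$. Chebyshev's coefficient bound then shows that the entries of $\Phi_{0k}$ are bounded by $M_\rho(\alpha\rho)^{-k}$. As $\rho$ is arbitrary, $\sum_k\Phi_{0k}z^k$ converges for $|z|<\alpha$.

By Eq. 15, this series is an inverse of

$$\mathbf 1-\sum_\nu w_\nu e^{-z\eta_\nu}E_\nu \tag{16}$$

near $z=0$, and hence on the whole disc $|z|<\alpha$. The determinant of Eq. 16 therefore has no zero in that disc. For non-generic $w\in U$, the same follows from Hurwitz's theorem by approximation with generic weights, since the determinant is nonzero at $z=0$. Taking $z$ real and letting $\eta$ vary gives $\theta(W)\ge\alpha J/2$. ∎

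### A family of slow networks

Choose a prime $p\equiv1\pmod4$ with $\sqrt p-1\ge b/q$. The Paley graph on $p$ vertices and its complement are regular of degree $(p-1)/2$, and their other eigenvalues are $(-1\pm\sqrt p)/2$ (Brouwer & Haemers, 2012). Let $\Gamma_\pm$ be their adjacency matrices divided by the degree, and define two bundles

$$E_\pm=\Gamma_\pm\otimes\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

These matrices are symmetric, have disjoint supports and have absolute row sums 1. Both fix the unit vector $x_\circ\propto(1,\dots,1)\otimes(1,-1)$. On its orthogonal complement, both have norm at most $1/(\sqrt p-1)\le q/b$. Therefore

$$w_+E_++w_-E_-\in\mathcal W(q,b)\quad\text{whenever}\quad|w_+|+|w_-|\le b,\quad|w_++w_-|\le q. \tag{17}$$

### NLA neurons with delays

For $u=\mathcal Su+x$, the step response is a sum over synaptic paths. All paths with at most $t/\delta$ synapses have arrived by time $t$. If the entrywise modulus $|W|$ has spectral radius below 1, then $|u(t)-u^*|\le\sum_{j>t/\delta}|W|^j|x|$ entrywise. Near a nonnegative matrix of spectral radius $q$, this gives every rate below $\ln(1/q)/\delta$.

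For $b>1$, take $w_\pm=\pm b/2$ in Eq. 17. With $\Omega=2\pi/J$, choose admissible delays such that $e^{-i\Omega d_\pm}=\pm1$. The transfer function along $x_\circ$ has denominator $1-\frac b2(e^{-\sigma d_+}+e^{-\sigma d_-})$ at $s=\sigma+i\Omega$. This vanishes for some $\sigma>0$, so the step response is unbounded.

### Proving Theorem 2 (optimal relaxation)

**Lower bounds.** Let $q'=\rho q$ and $b'=\rho b$ with $0<\rho<1$. The weights $w_\pm=(q'\pm b')/2$ lie in the interior of the region in Eq. 17. Scaling them by $e^{\pm\eta}$, with $\eta\ge0$, changes the eigenvalue of $x_\circ$ to $q'\cosh\eta+b'\sinh\eta\ge q'+b'\eta$. Hence $\theta\le(1-q')/b'$. Applying Theorem 1 and letting $\rho\to1$ gives $\tau^*\ge bJ\kappa/2$.

The other lower bound is the standard polynomial argument. Take one neuron with weight $w\in[-q,q]$, delay $\delta$ and input $x=1$. With or without a clock, Eq. 11 makes $u(t)$ a polynomial in $w$ of degree at most $t/\delta$. The relative error $1-(1-w)u(t)$ equals 1 at $w=1$. Chebyshev's growth bound gives

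$$\max_{|w|\le q}|1-(1-w)u(t)|\ \ge\ e^{-g(t/\delta+1)}. \tag{18}$$

Thus $1/\alpha\ge\delta/g\ge\delta\sqrt\kappa/2$.

**A criterion for identical neurons.** Consider $u=r=P*(I+x)$ with a scalar kernel $P$. Its transfer matrix is $H(s)=(\hat P(s)^{-1}\mathbf 1-W(s))^{-1}$, where $W(s)_{ij}=W_{ij}e^{-sd_{ij}}$. For a complex unit vector $v$, symmetry of the weights and delays gives

$$v^\dagger W(s)v=\sum_{ij}c_{ij}e^{-sd_{ij}},\qquad\lambda:=\sum_{ij}c_{ij}\in[-q,q],\qquad\sum_{ij}|c_{ij}|\le b, \tag{19}$$

with real $c_{ij}=W_{ij}\operatorname{Re}(\bar v_iv_j)$. The last inequality uses $2|v_iv_j|\le|v_i|^2+|v_j|^2$. A pole of $H$ therefore requires

$$\frac1{\hat P(s)}=\sum_{ij}c_{ij}e^{-sd_{ij}} \tag{20}$$

for some such coefficients.

Suppose that $\hat P(0)=1$, and that on $\operatorname{Re}s\ge-\alpha$ the function $\hat P$ is analytic, nonzero and $O(1/|s|)$, while Eq. 20 has no solution there. For fixed $n$, compactness then gives $\|H(s)\|\le\mathrm{const}/(1+|s|)$ on this half-plane, uniformly over the class. Shift the inversion contour for $H(s)x/s$ to $\operatorname{Re}s=-\alpha$. The residue at 0 is $u^*$, and the remaining integral converges absolutely and is $O(e^{-\alpha t})\|x\|$. The circuit thus relaxes at rate $\alpha$.

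**Upper bound in (i).** Put $d_0=\delta-J$ and $\gamma=3bJ/q$, and let $\alpha>0$ solve $2\alpha d_0+2\sqrt{\gamma\alpha}=g$. Define

$$\hat P(s)=\frac{e^{sd_0}}{q\cosh\vartheta},\qquad\vartheta=\zeta d_0+\sqrt{2\gamma\zeta},\qquad\zeta=s+2\alpha. \tag{21}$$

At $s=0$ we have $\vartheta=g$, so $\hat P(0)=1$. The factor $e^{-\sqrt{2\gamma\zeta}}$ is the transform of the passive cable kernel $\sqrt{\gamma/(2\pi t^3)}\,e^{-\gamma/(2t)-2\alpha t}$. Consequently, in

$$\hat P(s)=\frac2q\sum_{j\ge0}(-1)^je^{sd_0-(2j+1)\vartheta},$$

each exponential is the transform of a nonnegative causal kernel. The series converges absolutely at $s=-\alpha$, so $P$ is admissible. On $\operatorname{Re}s\ge-\alpha$ we have $\operatorname{Re}\sqrt{2\gamma\zeta}\ge\sqrt{\gamma|\zeta|}$, so $\hat P$ decays faster than $1/|s|$.

Suppose Eq. 20 had a solution in this half-plane. Multiplying it by $e^{sd_0}$ and using Eq. 12 gives

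$$\tfrac32bJ|\zeta|=\tfrac12q\gamma|\zeta|\ \le\ |q\cosh\vartheta-\lambda|=\Big|\sum_{ij}c_{ij}\big(e^{-s(d_{ij}-d_0)}-1\big)\Big|\ \le\ bJe^{\alpha J}|s|.$$

This is impossible, because $|s|\le|\zeta|$, $\zeta\ne0$ and $\alpha J\le g^2J/(4\gamma)\le\frac16$. The circuit therefore relaxes at rate $\alpha$. Finally,

$$\frac g\alpha=2d_0+2\sqrt{\frac\gamma\alpha}\le2d_0+\frac g{2\alpha}+\frac{2\gamma}g.$$

With Eq. 13, this gives $1/\alpha\le4d_0/g+4\gamma/g^2\le3\delta\sqrt\kappa+12bJ\kappa$.

**Upper bound in (ii).** Fix $h>bJ/2$ and $\chi\in(0,1)$. Introduce the constants

$$C_0=\delta+h+8b\delta,\qquad C_1=b\delta^2+C_0\delta,\qquad\omega_1=\frac{h-bJ/2}{6C_1},$$

which do not depend on $q$. With $a=1/(h\kappa)$, define

$$\frac1{\hat P(s)}=1+s\Big[-\bar d+h\,\frac{s+a}{s+2a}+6b\delta\,\frac s{s+\omega_1}\Big]. \tag{22}$$

The three terms in the bracket provide a look-ahead by the mean delay, a weak slow adaptation, and damping at high frequencies. The bracket has a positive limit at infinity, so $\hat P$ is a strictly proper rational function.

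We claim that, for large $\kappa$, Eq. 20 has no solution with $\operatorname{Re}s\ge-\chi a$. The case $c_{ij}=0$ then shows that $P$ is admissible, and the criterion gives $\tau^*\le h\kappa/\chi$. Letting $h\downarrow bJ/2$ and $\chi\uparrow1$ will prove (ii).

Suppose instead that solutions exist along a sequence $a\to0$. Since $\lambda<1$, they have $s\ne0$, and Eq. 20 reads

$$\frac{1-\lambda}s+h\,\frac{s+a}{s+2a}+6b\delta\,\frac s{s+\omega_1}+X=0,\qquad X=\sum_{ij}c_{ij}\int_0^{d_{ij}}e^{-st}\,\mathrm dt-\bar d. \tag{23}$$

We may assume $e^{a\delta}\le2$ and $a\le\omega_1/2$. Then the second and third fractions have modulus at most 1, and $|X|\le2b\delta+\delta\le3b\delta$. Put $\eta=\sum_{ij}c_{ij}(d_{ij}-\bar d)$, a real number with $|\eta|\le bJ/2$. We obtain

$$ha\le1-\lambda\le C_0|s|,\qquad|X-\eta|\le b\delta^2|s|+(1-\lambda)\bar d\le C_1|s|. \tag{24}$$

After passing to a subsequence, one of two cases holds.

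*Case 1: $|s|/a\to\infty$.* Take real parts in Eq. 23. The first term contributes at least $-C_0a/|s|=o(1)$, and the second tends to $h$.

If $|s|\ge3\omega_1$, the third term contributes at least $3b\delta\ge|X|$. The total is then at least $h-o(1)$.

If $|s|<3\omega_1$, the third term contributes at least $6b\delta\,(1-\omega_1/(\omega_1-a))=o(1)$, and $\operatorname{Re}X\ge-bJ/2-3C_1\omega_1$. The total is then at least $\frac12(h-bJ/2)-o(1)$.

In both situations the real part is eventually positive, which contradicts Eq. 23.

*Case 2: $s/a\to\sigma\in\mathbb C$.* Here $\operatorname{Re}\sigma\ge-\chi$. By Eq. 24, $\sigma\ne0$, and we may assume that $(1-\lambda)/a\to h'\in[h,\infty)$ and $\eta\to\eta'$ with $|\eta'|<h$. In the limit, Eq. 23 becomes

$$\frac{h'}\sigma+h\,\frac{\sigma+1}{\sigma+2}+\eta'=0.$$

In terms of $z=\sigma+1$, this is

$$(h+\eta')z^2+(h'-h)z+(h'-\eta')=0.$$

The outer coefficients are positive and the middle one is nonnegative, so $\operatorname{Re}z\le0$. This contradicts $\operatorname{Re}z\ge1-\chi$ and proves the claim.

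**Part (iii).** Let the neurons hold their outputs at $u_k$ during $[k\delta,(k+1)\delta)$. Since $0<d_{ij}\le\delta$, the current at time $(k+1)\delta$ is exactly $Wu_k$. The neurons can thus perform the momentum update

$$u_{k+1}=(1+e^{-2g})(Wu_k+x)-e^{-2g}u_{k-1},$$

whose fixed point is $u^*$. For an eigenvalue $w\in[-q,q]$, the characteristic polynomial is $z^2-2e^{-g}(w/q)z+e^{-2g}$, and both roots have modulus $e^{-g}$. The error is $O((k+1)e^{-gk})\|x\|$ uniformly over the class. Every rate below $g/\delta$ is attained, which matches Eq. 18. ∎

### Proving Theorem 3 (optimal latency)

Write $\ell=\ln(1/\epsilon)$ and $L=\ln(G/\epsilon)$. The assumptions give $\ell\ge\ln16$, $L\ge\max\{\ell,\ln256\}$ and $\ell\sqrt\kappa\ge20L>110$. By Eq. 18, every clocked or clock-free circuit has

$$T\ge\delta(\ell/g-1)\ge\tfrac14\delta\ell\sqrt\kappa. \tag{25}$$

For the second term of Eq. 10, we show that a bounded response, averaged over the delay, must be a very smooth function of the log-weight.

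**Lemma.** *Let $y(t;z,d)=\sum_{j\ge0}e^{-jz}y_j(t-jd)$, where the $y_j$ are measurable, locally bounded and zero for negative arguments. For each $k\ge1$ there is a probability density $\pi_k$ on $[\delta-J,\delta]$, independent of $y$, $z$ and $T$, such that $Y(z)=\int y(T;z,d)\,\pi_k(d)\,\mathrm dd$ satisfies*

$$|Y^{(k)}(z)|\le\Big(\frac{4T}J\Big)^k\sup_{t\le T,\ d\in[\delta-J,\delta]}|y(t;z,d)|. \tag{26}$$

*Proof.* Fix $z$, and let $f(d)$ be the $k$-fold time integral of $y$ from 0 to $T$. Then $|f|\le T^k\sup|y|/k!$. Also $f(d)=\sum_je^{-jz}y_j^{[k]}(T-jd)$, where $y_j^{[k]}$ is the $k$-fold primitive that vanishes for negative arguments. The sum is finite, so $f^{(k-1)}$ is Lipschitz. Almost everywhere,

$$f^{(k)}(d)=\sum_j(-j)^ke^{-jz}y_j(T-jd)=\partial_z^ky(T;z,d).$$

Take the divided difference of $f$ at the $k+1$ extrema of the Chebyshev polynomial of $[\delta-J,\delta]$. By the Peano representation, it equals $\frac1{k!}\int f^{(k)}\pi_k$, where $\pi_k$ is the B-spline with these knots and integral 1 (de Boor, 2005). It thus equals $Y^{(k)}(z)/k!$.

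The divided difference is also a linear combination of the nodal values, with coefficients of alternating sign. Applying it to the Chebyshev polynomial shows that their moduli sum to that polynomial's leading coefficient, $\frac12(4/J)^k$. The bound on $|f|$ now gives Eq. 26. ∎

**Lower bound.** Use the networks of Eq. 17, with input $x_\circ$ and

$$w_-=-\tfrac12(b-q),\qquad d_-=\delta,\qquad w_+=(1-w_-)e^{-z},\qquad d_+=d.$$

Group the terms of Eq. 11 by their number of passages through $E_+$. This shows that $y=x_\circ^{\mathrm T}u$ has the form required by the Lemma. Its target value is $1/\psi(z)$, where $\psi(z)=(1-w_-)(1-e^{-z})$.

Define $z_0$ by $\psi(z_0)=1/\kappa$. At $z_0$ we have $w_+=(b+q)/2$, and

$$z_0=\ln\Big(1+\frac2{(b+q)\kappa}\Big)\le\frac2{(b+q)\kappa}.$$

Set $k=\lceil2L\rceil$ and $R=(20L/\ell)^2$. Then $12\le k\le2.2L$ and $400\le R\le\min\{\kappa,e^{3L}\}$. On $\mathcal I=[z_0,Rz_0]$ we have $z\le2$, and concavity gives $1/\kappa\le\psi\le R/\kappa\le1$. All these networks belong to $\mathcal W(q,b)$. By Eq. 9, $|y|\le G\kappa$ and $|1-\psi Y|\le\epsilon$ on $\mathcal I$.

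Suppose, for a contradiction, that

$$\frac{4eTRz_0}{Jk}\le e^{-2}. \tag{27}$$

Let $Y_k$ be the Taylor polynomial of $Y$ at $z_0$ of degree $k-1$. The Lemma and $k!\ge(k/e)^k$ give, on $\mathcal I$,

$$\psi\,|Y-Y_k|\le RG\Big(\frac{4eTRz_0}{Jk}\Big)^k\le RGe^{-4L}\le\epsilon.$$

Let $\psi_k$ be the Taylor polynomial of $\psi$ at 0 of degree $k$. Since $1-e^{-z}\ge0.4z$ on $[0,2]$ and $k\ge12$,

$$\Big|\frac{\psi_k}\psi-1\Big|\le\frac{2.5\cdot2^k}{(k+1)!}\le e^{-k}\le\epsilon\qquad\text{on }\mathcal I.$$

The polynomial $1-\psi_kY_k$ is therefore bounded on $\mathcal I$ by $2\epsilon+\epsilon(1+2\epsilon)\le4\epsilon$. It has degree below $2k$ and equals 1 at $z=0$. Chebyshev's growth bound yields

$$1\le4\epsilon\Big(\frac{\sqrt R+1}{\sqrt R-1}\Big)^{2k}\le4\epsilon\,e^{4.4k/\sqrt R}<4\epsilon\,e^{\ell/2}\le1,$$

a contradiction. Hence Eq. 27 fails, and

$$T>\frac{Jk}{4e^3Rz_0}\ge\frac1{1600e^3}\,\frac{bJ\kappa\,\ell^2}L.$$

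Together with Eq. 25, this proves the lower bound.

**Upper bound.** We unroll the Chebyshev iteration (Golub & Varga, 1961) and smooth its input. Let $N=\lceil\ln(2/\epsilon)/g\rceil$, so that $N\le\ell\sqrt\kappa$ by Eq. 13. Define

$$\mathcal R(w)=\frac{\mathsf T_N(w/q)}{\mathsf T_N(1/q)},\qquad Q(w)=\frac{1-\mathcal R(w)}{1-w}=\sum_{\mu<N}Q_\mu w^\mu.$$

Here $\mathsf T_N(1/q)=\cosh(Ng)\ge1/\epsilon$. For a causal probability kernel $\varphi$, chosen below, use the circuit

$$r^0=\varphi*x,\qquad r^{\mu+1}=I^\mu,\qquad u(t)=\sum_{\mu<N}Q_\mu\,r^\mu\big(t-(N-\mu)\delta\big). \tag{28}$$

Its final value $Q(W)x=u^*-\mathcal R(W)u^*$ has relative error at most $\epsilon$. At frequency $\Omega$, its transfer matrix is $\hat\varphi(i\Omega)e^{-i\Omega N\delta}Q(V)$, with $V=e^{i\Omega\delta}W(i\Omega)$.

By Eq. 19, the numerical range of $V$ lies within distance $\rho=bJ|\Omega|$ of $[-q,q]$. For any $w$ in this neighbourhood, write $w=q\cosh\vartheta$. Eq. 12 gives $|\operatorname{Re}\vartheta|\le2\sqrt\rho$, so $|\mathcal R(w)|\le\epsilon e^{2N\sqrt\rho}$. We claim that

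$$|Q(w)|\le2\kappa\big(1+\epsilon e^{4N\sqrt\rho}\big).$$

This is immediate if $|1-w|\ge1/(2\kappa)$. Otherwise $\rho>1/(2\kappa)$, so the circle of radius $1/(2\kappa)$ about 1 lies within $3\rho$ of $[-q,q]$. The maximum principle then gives the claim.

The norm of a polynomial in a matrix is at most $1+\sqrt2$ times its maximum modulus on the numerical range (Crouzeix & Palencia, 2017). Hence

$$\|Q(V)\|\le5\kappa\big(1+\epsilon e^{4N\sqrt{bJ|\Omega|}}\big). \tag{29}$$

We suppress this growth with an infinite convolution of boxes, following Ingham (1934). Put $K=\lfloor L/2\rfloor\ge L/4$ and $\Omega_0=K^2/(16N^2bJ)$. Let $\varphi_1$ be the law of a sum of independent uniform variables, with $2^{j+1}K$ of them on $[0,2e/(4^j\Omega_0)]$ for each $j\ge0$. It is supported in $[0,T_0]$, where $T_0=8eK/\Omega_0=128eN^2bJ/K$.

The exponent in Eq. 29 is $K\sqrt{|\Omega|/\Omega_0}$. For $|\Omega|<\Omega_0$ it is at most $K$. For $4^j\Omega_0\le|\Omega|<4^{j+1}\Omega_0$ it is at most $2^{j+1}K$, while each box in group $j$ contributes a factor of modulus at most $1/e$ to $\hat\varphi_1$. Since $\epsilon e^K\le\sqrt{G\epsilon}\le\sqrt G/4$, we obtain for all $\Omega$

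$$|\hat\varphi_1(i\Omega)|\,\|Q(V)\|\le5\kappa(1+\sqrt G/4)\le2.5\,\kappa\sqrt G.$$

Finally, let $T_1=T_0+N\delta$, and let $\varphi$ be $\varphi_1$ convolved with the uniform density on $[0,T_1]$. For a step input, $\dot u$ is supported in $[0,2T_1]$. Plancherel's theorem gives $\|\dot u\|_{L^2}\le2.5\,\kappa\sqrt{G/T_1}\,\|x\|$. By the Cauchy–Schwarz inequality and $G\ge16$,

$$\|u(t)\|\le2.5\sqrt{2G}\,\kappa\|x\|\le G\kappa\|x\|.$$

Eq. 9 therefore holds with

$$T=2T_1\le2\delta\ell\sqrt\kappa+1024e\,\frac{bJ\kappa\,\ell^2}L.$$

With a clock, run Eq. 28 without $\varphi$, sampling and holding each channel at multiples of $\delta$. The output is zero before time $N\delta$ and equals $Q(W)x$ from then on. This gives latency at most $\delta\ell\sqrt\kappa$, matching Eq. 25. ∎
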